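\documentclass[reqno]{amsart}
\usepackage{geometry,amssymb,amsthm,mathtools,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cpq}{\mathcal{C}_{p,q}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}

\begin{document}

\title[Optimal stability and undecidability for local phase retrieval]{Optimal Stability and Undecidability for Phase Retrieval of Nonvanishing Signals from Local Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We fix a family of finitely supported masks and ask how the worst case noise sensitivity of phase retrieval grows with the length $d$ of the signal, for signals whose entries have magnitudes in $[p,q]$, where $0<p<q$. We first show that uniqueness for infinite signals already implies optimal stability. If the magnitude measurements are injective, up to a global phase, on sequences which are bounded away from zero and grow at most linearly, then the Lipschitz constant of their inverse has order $d$, the smallest order possible. We then show that no algorithm can recognize good masks. It is undecidable whether the spectrogram with a given window and shift size determines all nonvanishing signals of every length. Even among spectrograms which do, it is undecidable whether the Lipschitz constant grows linearly or at least doubly exponentially. Both statements hold for a single window with nonnegative integer entries, which is allowed to have interior zeros, and fewer than $38d$ measurements. They follow from a universality theorem: the ambiguities of a spectrogram can simulate any polynomial recurrence relation with rational coefficients.
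\end{abstract}

\maketitle

\section{Introduction and Statement of Results}

We study the recovery of a signal $\x\in\CC^d$ from the magnitudes of its correlations with shifts of locally supported masks. This is the standard discrete model of ptychography, in which a small probe is scanned across a large specimen. Since one probe is used for specimens of many sizes, we keep the masks fixed and let $d$ grow.

Let $\mathbf{m}_1,\dots,\mathbf{m}_K:\Z\to\CC$ be supported in a common interval of $\delta$ integers, and let $a\ge1$ be the shift size. For a sequence $\x:\Z\to\CC$, put
\begin{equation}\label{meas}
Z_{k,\ell}(\x)\coloneqq\Big|\sum_n\overline{\mathbf{m}_k(n)}\,\x(n+\ell a)\Big|
\quad\text{and}\quad Y_{k,\ell}(\x)\coloneqq Z_{k,\ell}(\x)^2 .
\end{equation}
Throughout, $d=aL$ ranges over the multiples of $a$ with $d\ge4\delta$. We identify $\CC^d$ with the $d$-periodic sequences and take norms over one period, so that there are $KL$ measurements. The main example is the \emph{spectrogram} with a real window $\w$, for which
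\[
K=2\delta-1\quad\text{and}\quad \mathbf{m}_k(n)=\w(n)e^{-2\pi\ii kn/K}.
\]
These $K$ frequencies determine the diffraction pattern at every frequency.

We write $\x\sim\y$ if $\y=\xi\x$ for a constant with $|\xi|=1$, and injectivity is always understood modulo $\sim$. We use the metrics
\[
D_2(\x,\y)\coloneqq\min_{|\xi|=1}\|\y-\xi\x\|_2\quad\text{and}\quad d_1(\x,\y)\coloneqq\|\x\x^*-\y\y^*\|_1,
\]
where $\|\cdot\|_1$ is the nuclear norm. Local measurements cannot compare phases across a long run of zeros. We therefore consider \emph{nonvanishing} signals, which have no zero entries. Following Iwen, Merhi and Perlmutter \cite{IMP}, we measure stability on the set $\Cpq$ of $\x\in\CC^d$ with $p\le|\x(n)|\le q$ for all $n$. Let
\[
\kappa_Z(d)\coloneqq\sup\frac{D_2(\x,\y)}{\|Z(\x)-Z(\y)\|_2}\quad\text{and}\quad
\kappa_Y(d)\coloneqq\sup\frac{d_1(\x,\y)}{\|Y(\x)-Y(\y)\|_2},
\]
with suprema over $\x\not\sim\y$ in $\Cpq$. These are the Lipschitz constants of the two inverse maps, and they are infinite when injectivity fails.

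It is shown in \cite{IMP} that $\kappa_Z(d)\gtrsim\sqrt d$ and $\kappa_Y(d)\gtrsim d$ for every family of masks. That paper asks for optimal windows, and cautions that its bounds might lie far below the truth. We address the question behind both comments: \emph{which masks remain as stable as possible when the specimen grows, and can they be recognized?}

\subsection{Related Work and Implications}

The closest earlier result is due to Cheng, Daubechies, Dym and Lu \cite{CDDL}. They assume that the masks at a single position determine every vector supported there. They then prove a stability bound which is linear in $d$, and show that this order cannot be reduced. A single diffraction pattern does not satisfy their assumption. The recovery guarantees of \cite{IVW,IPSV,PS} instead require that the products $\x(n)\overline{\x(n')}$ near the diagonal can be found from $Y(\x)$ by solving a linear system. Theorem~\ref{stab} below replaces such structural assumptions by uniqueness alone. For a single $d$, uniqueness on $\CC^d$ is known to imply some Lipschitz bound \cite{BZ}. For general measurements, however, such bounds can deteriorate exponentially with the dimension, even when uniqueness holds in the infinite-dimensional limit \cite{CCD}.

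Much work has gone into conditions under which a spectrogram determines a signal; see, e.g., \cite{NQL,ESMBC,Bar}. For an overlapping window without interior zeros, almost every nonvanishing signal is determined \cite{JEH}. Worst case stability requires uniqueness for \emph{every} signal in the class. Theorems~\ref{uniq} and~\ref{gap} show that, for general windows and shift sizes, the known sufficient conditions can never be completed to a necessary and sufficient test covering all lengths. Reconstruction from certain frames is known to be NP-hard \cite{FMNW}, but we are not aware of an earlier undecidability result for phase retrieval. There are analogous results for cellular automata \cite{Kari} and for spectral gaps of lattice Hamiltonians \cite{CPW}.

Our proofs use several known ideas. The compactness argument in Section~\ref{sec:stab} is in the spirit of Beurling's method of weak limits (see \cite{GOR}), and the passage from a kernel of the derivative to an ambiguous pair appears in \cite{BCMN}. The description of Fourier ambiguities through polynomial factors goes back at least to \cite{Hayes}; see \cite{RDN} for the role of cross-correlations. Encoding arithmetic by linear dependence is von Staudt's device, which underlies Mn\"ev's universality theorem \cite{Mnev}. We encode tapes by real numbers as in \cite{Moore}.

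\subsection{Main Results}

Our first theorem holds for $\nu$-dimensional images. In that case the masks are finitely supported on $\Z^\nu$, the indices $n,\ell$ in \eqref{meas} range over $\Z^\nu$, and elements of $\Cpq$ have period $d$ in each variable. Write $|n|$ for the $\ell^1$ norm of $n$, and let
\[
\mathcal N\coloneqq\Big\{\x:\Z^\nu\to\CC\ :\ \inf_n|\x(n)|>0,\ \ \sup_n\frac{|\x(n)|}{1+|n|}<\infty\Big\}.
\]
The letters $c$ and $C$ denote positive constants which may depend on the masks, $a$, $p$ and $q$, but not on $d$.

\begin{thm}\label{stab}
Let $0<p\le q$, and suppose that $Z$ is injective on $\mathcal N$. Then, for all $d$,
\[
cd\le\kappa_Z(d)\le Cd\quad\text{and}\quad cd^{1+\nu/2}\le\kappa_Y(d)\le Cd^{1+\nu/2}.
\]
The lower bounds hold without the injectivity assumption.
\end{thm}

We now return to $\nu=1$. By a \emph{design} we mean a shift size $a$ together with a window $\w$ which has nonnegative integer entries and is supported in an interval of length $\delta=19a$. The window may have zeros inside this interval. The spectrogram $Z$ of a design consists of $KL<38d$ measurements.

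\begin{thm}\label{uniq}
Fix $0<p<q$. From a Turing machine $\mathsf T$ one can compute a design with the following properties.
\begin{enumerate}
\item[(i)] If $\mathsf T$ does not halt on the blank tape, then $Z$ is injective on the nonvanishing vectors of $\CC^d$ for every $d$.
\item[(ii)] If $\mathsf T$ halts on the blank tape, then $Z$ fails to be injective on $\Cpq$ for every sufficiently large $d$.
\end{enumerate}
Hence it is undecidable whether a design is injective for all $d$, either on $\Cpq$ or on the nonvanishing vectors.
\end{thm}

For any one $d$, injectivity on the nonvanishing vectors can be decided by Tarski's algorithm \cite{Tarski}. It follows that the first length at which a design fails is not bounded by any computable function of the design.

Stability remains undecidable when uniqueness is guaranteed. A Turing machine is \emph{mortal} if it halts from every configuration, that is, from every state and with arbitrary contents of its infinite tape. Hooper \cite{Hooper} proved that mortality is undecidable.

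\begin{thm}\label{gap}
Fix $0<p<q$. From a Turing machine $\mathsf T$ one can compute a design for which $Z$ is injective on the nonvanishing vectors of $\CC^d$ for every $d$, and which has the following properties.
\begin{enumerate}
\item[(i)] If $\mathsf T$ is mortal, then $cd\le\kappa_Z(d)\le Cd$ for all $d$.
\item[(ii)] If $\mathsf T$ is not mortal, then $\kappa_Z(d)\ge c\,2^{2^{d/(2a)}}$ for all $d$.
\end{enumerate}
Hence no algorithm distinguishes these two types of growth.
\end{thm}

In particular, the hypothesis of Theorem~\ref{stab} cannot be replaced by uniqueness for all finite lengths. Both undecidability results come from the following universality theorem.

\begin{thm}\label{univ}
Fix $0<p<q$. From a polynomial $\Phi(s,s')$ with rational coefficients, where $s,s'\in\R^m$, one can compute a design with the following properties.
\begin{enumerate}
\item[(a)] If $\x\not\sim\y$ are nonvanishing sequences on $\Z$ with $Z(\x)=Z(\y)$, then there are $s_\ell\in\R^m$ with $\Phi(s_\ell,s_{\ell+2})=0$ for all $\ell\in\Z$. If $\x$ has period $aL$, then $(s_\ell)$ can be taken to have period $L$.
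\item[(b)] For every $d=aL$ and every $L$-periodic sequence $(s_\ell)$ in $[-1,1]^m$, there are $\x\not\sim\y$ in $\Cpq$ with
\[
\|Z(\x)-Z(\y)\|_2\le C\,\max_\ell|\Phi(s_\ell,s_{\ell+2})|\;D_2(\x,\y),
\]
where $C$ depends only on $\Phi$, $p$ and $q$.
\end{enumerate}
\end{thm}

\section{The Proof of Theorem \ref{stab}}\label{sec:stab}

Let $\x,\y:\Z^\nu\to\CC$ have magnitudes in $[p,q]$. Put $r\coloneqq\y/\x$, and define the local error
\[
E(n)\coloneqq\big||r(n)|-1\big|+\sum_{j=1}^\nu|r(n+e_j)-r(n)|,
\]
where $e_1,\dots,e_\nu$ is the standard basis. This function is bounded in terms of $q/p$ and $\nu$, and it vanishes identically if and only if $\x\sim\y$. Let $\Delta(\ell a)\coloneqq\max_k|Y_{k,\ell}(\x)-Y_{k,\ell}(\y)|$, and let $\Delta\coloneqq0$ off $a\Z^\nu$. Neither $E$ nor $\Delta$ depends on the global phase of $\y$.

\begin{lem}\label{local}
If $Z$ is injective on $\mathcal N$, then there is an integer $R\ge1$ such that, for all such $\x,\y$ and all $n$,
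\begin{equation}\label{contract}
E(n)\le R\max_{|n'-n|\le R}\Delta(n')+\frac12\max_{|n'-n|\le R}E(n').
\end{equation}
\end{lem}

\begin{proof}
Suppose that for each $R$ some pair $\x_R,\y_R$ violates \eqref{contract}. Translating by elements of $a\Z^\nu$ and passing to a subsequence, we may assume that this always happens at the same point $n_0$. We may also assume that $r_R(n_0)>0$. With $\epsilon_R\coloneqq E_R(n_0)>0$, we have
\begin{equation}\label{viol}
\Delta_R(n)\le\epsilon_R/R\quad\text{and}\quad E_R(n)\le2\epsilon_R\qquad\text{for }|n-n_0|\le R.
\end{equation}
Along a further subsequence, $\x_R\to\x$ and $\y_R\to\y$ pointwise, and $\epsilon_R\to\epsilon$. By \eqref{viol}, $Y(\x)=Y(\y)$. Thus $\x\sim\y$, and so $\epsilon=0$.

Let $h_R\coloneqq(r_R-1)/\epsilon_R$. Then $|h_R(n_0)|\le1$, and summing \eqref{viol} along a shortest lattice path gives $|h_R(n)|\le1+2|n-n_0|$ for $|n-n_0|\le R$. We may therefore assume that $h_R$ converges pointwise to a function $h$ of at most linear growth. Since $r_R=1+\epsilon_Rh_R$,
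\begin{equation}\label{limit}
\frac{E_R(n)}{\epsilon_R}\longrightarrow|\operatorname{Re}h(n)|+\sum_{j=1}^\nu|h(n+e_j)-h(n)|.
\end{equation}
In particular, $|\operatorname{Re}h|\le2$ everywhere.

Let $f$ be any of the linear functionals inside the absolute value in \eqref{meas}. Then
\[
\frac{|f(\y_R)|^2-|f(\x_R)|^2}{\epsilon_R}=2\operatorname{Re}\big(\overline{f(\x_R)}f(h_R\x_R)\big)+\epsilon_R|f(h_R\x_R)|^2 .
\]
The left side tends to zero by \eqref{viol}, and $f$ involves finitely many entries. Hence $\operatorname{Re}(\overline{f(\x)}f(h\x))=0$, so the two signals $(4\pm h)\x$ have the same measurements. Both lie in $\mathcal N$, because $|4\pm h|\ge2$. Thus $4+h=\xi(4-h)$ for a constant with $|\xi|=1$, which forces $h$ to be constant and purely imaginary. The right side of \eqref{limit} is then zero, whereas the left side equals $1$ at $n_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stab}]
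Since $E$ is bounded, iterating \eqref{contract} gives
\[
E(n)\le R\sum_{j\ge0}2^{-j}\max_{|n'-n|\le(j+1)R}\Delta(n')\le4R\sum_{n'\in\Z^\nu}2^{-|n'-n|/R}\Delta(n').
\]
For $\x,\y\in\Cpq$, Young's inequality now yields $\|E\|_2\le C\|Y(\x)-Y(\y)\|_2$. Let $\rho$ be the mean of $r$ over a period, and write $\rho=|\rho|\xi$ with $|\xi|=1$. The Poincar\'e inequality on the discrete torus gives $\|r-\rho\|_2\le d\|E\|_2$. Also, pointwise,
\[
|r-\xi|\le|r-\rho|+\big||\rho|-1\big|\le2|r-\rho|+E.
\]
Therefore
\[
D_2(\x,\y)\le q\|r-\xi\|_2\le Cd\,\|Y(\x)-Y(\y)\|_2 .
\]
The upper bounds follow, since on $\Cpq$ we have $\|Y(\x)-Y(\y)\|_2\le C\|Z(\x)-Z(\y)\|_2$ and $d_1(\x,\y)\le2qd^{\nu/2}D_2(\x,\y)$.

The lower bounds are essentially those of \cite{CDDL}. Take $\x(n)=q$ and $\y(n)=qe^{2\pi\ii n_1/d}$. These vectors are orthogonal, so $D_2(\x,\y)=\sqrt2\,qd^{\nu/2}$ and $d_1(\x,\y)=2q^2d^\nu$. On the support of any shifted mask, $\y$ is within $C/d$ of a unimodular multiple of $\x$. Hence both $\|Z(\x)-Z(\y)\|_2$ and $\|Y(\x)-Y(\y)\|_2$ are at most $Cd^{\nu/2-1}$.
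\end{proof}

\section{The Proofs of Theorems \ref{uniq}, \ref{gap} and \ref{univ}}

For a Laurent polynomial $F$, let $\widetilde F$ be obtained by conjugating its coefficients and inverting its variables, so that $\widetilde F=\overline F$ on the torus. The \emph{support} of $F$ is the set of exponents with nonzero coefficient. We say that $F$ \emph{vanishes on} a set of exponents if the corresponding coefficients are zero.

The idea is as follows. If $\PP=\widetilde\PP$, a diffraction pattern cannot distinguish $(\PP+\ii)X$ from $(\PP-\ii)X$. We build a window for which replacing one factor by its reflection is the only possible ambiguity. Each gap in the window then forces a coefficient of a product to vanish, which is a bilinear equation. These equations carry out arithmetic, and the overlap between shifts passes the result along.

\subsection{Arithmetic with Vanishing Coefficients}

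Let $0<\varepsilon\le\frac12$ be a parameter. We call a function of $\varepsilon$ and of finitely many points of $[-1,1]^m$ \emph{steady} if it is continuous, never zero, and equal to $1+O(\varepsilon)$ times the value it takes when all the points are $0$. The implied constant may depend only on $\Phi$. Products and quotients of steady functions are steady, and so are sums of positive ones.

\begin{lem}\label{arith}
From $\Phi$ one can compute a set $A=\{0,\dots,J\}$, a finite set $B=-B\subset\Z$ with $\max B>J$, subsets $M_0,M_1,N$ of $A+B$ with $M_0\cap N=\emptyset$, and a map $R\mapsto s(R)\in\CC^m$ on the polynomials with support $A$, such that the following hold.
\begin{enumerate}
\item[(i)] $B$ is disjoint from $A-A$ and from $(A+B)-(A+B)$.
\item[(ii)] Let $R,R'$ have support $A$, and let $Q$ have support $B$. Suppose that $RQ$ and $R\widetilde Q$ vanish on $M_0$, that $R'Q$ vanishes on $M_1$, and that $N$ lies in the support of $RQ$. Then $s(R)$ and $s(R')$ are real, and $\Phi(s(R),s(R'))=0$.
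\item[(iii)] For $s,s'\in[-1,1]^m$ there are $R_{s,s'}$ with support $A$ and $P_{s,s'}=\widetilde P_{s,s'}$ with support $B$, depending also on $\varepsilon$, with the following properties. Their nonzero coefficients are steady. The coefficients of $R_{s,s'}P_{s,s'}$ are steady on $N$, and are $O_\varepsilon(|\Phi(s,s')|)$ on $M_0$. For all $s''\in[-1,1]^m$, the product $R_{s',s''}P_{s,s'}$ vanishes on $M_1$.
\end{enumerate}
\end{lem}

\begin{proof}
We first express the equation $\Phi=0$ by a list of conditions on two tuples $\tau,\tau'$ of $J$ nonzero complex numbers with $\tau_1=\tau_1'=1$. We allow six types of condition:
\begin{gather*}
(1)\ \tau_j=\tau_k,\qquad(2)\ \tau_j\ne\tau_k,\qquad(3)\ \tau_j=\tau'_k,\qquad(4)\ \tau_j\overline{\tau_k}=1,\qquad(5)\ \tau_j\tau_{j+1}=\tau_k\tau_{k+1},\\
(6)\ \text{the three vectors }(1,\tau_n,\tau_n\tau_{n+1}),\ n\in\{j,k,l\},\text{ are linearly dependent.}
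\end{gather*}
New coordinates of $\tau$ are introduced as needed. Type (1) makes copies, so type (5) expresses any product or quotient of coordinates. Using type (2), we obtain a coordinate equal to $-1$ and a coordinate $\omega$ with $\omega^3=1$ and $\omega\ne1$. This is our only use of type (2). A coordinate $\alpha$ is forced to be real by $\alpha\beta=1$ and $\alpha\overline\beta=1$. To express $\alpha+\beta=\gamma$, we apply (6) with the pairs $(\tau_n,\tau_{n+1})$ equal to $(\omega,\omega)$, $(\omega^2,\omega^2)$ and $(\beta/\alpha,-\gamma/\beta)$. The three vectors are
\[
(1,\omega,\omega^2),\qquad(1,\omega^2,\omega),\qquad(1,\beta/\alpha,-\gamma/\alpha),
\]
and the first two span the plane of vectors whose entries sum to zero. This is our only use of type (6).

Introduce real coordinates $\sigma_0,\dots,\sigma_m$ and $\sigma_0^+,\dots,\sigma_m^+$ of $\tau$. Use type (3) to equate $\sigma_j^+$ with the coordinate $\sigma_j$ of $\tau'$. Put $s=((\sigma_j-1)/\sigma_0)_{j=1}^m$, and define $s^+$ likewise. A suitable positive integer multiple of $(\sigma_0\sigma_0^+)^{\deg\Phi}\Phi(s,s^+)$ can be written as $\Psi_1-\Psi_2$, where $\Psi_1,\Psi_2$ are nonzero polynomials in $\sigma,\sigma^+$ with nonnegative integer coefficients. Compute $\Psi_1$ and $\Psi_2$ from $1,\sigma,\sigma^+$ by additions and multiplications, and impose the \emph{final condition} $\Psi_1=\Psi_2$, which has type (1). We also put $\tau_1=\tau_1'$ and $\tau_1\overline{\tau_1}=1$ on the list.

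To the $g$-th condition on the list we assign the integer $b_g\coloneqq(2g-1)(J+10)$ and a pattern $\Pi_g$. The pattern is $\{0,1\}$ for types (1)--(4), $\{0,2\}$ for type (5), and $\{0,1,2\}$ for type (6). Let $B\coloneqq\bigcup_g\pm(b_g-\Pi_g)$. Elements of $B$ lie within $2$ of odd multiples of $J+10$, while elements of the two difference sets in (i) lie within $J+4$ of even multiples. This proves (i).

Write $R(u)=\sum_{j\in A}c_ju^j$ and $\rho_j=c_j/c_{j-1}$, and similarly for $R'$. Fix $g$, and let $f_0,f_1,f_2$ be the coefficients of $Q$ at $b_g,b_g-1,b_g-2$. The coefficient of $RQ$ at $b_g+j-1$ is
\begin{equation}\label{coef}
c_{j-1}(f_0+f_1\rho_j+f_2\rho_j\rho_{j+1}),
\end{equation}
where only the terms indexed by $\Pi_g$ are present. If $\Pi_g=\{0,1\}$, then the coefficient of $R\widetilde Q$ at $-b_g+k$ is
\begin{equation}\label{coef2}
c_{k-1}(\overline{f_0}\rho_k+\overline{f_1}).
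\end{equation}
Let $j,k,l$ be the indices in the $g$-th condition. We always put $b_g+j-1$ in $M_0$. In addition:
\begin{itemize}
\item for types (1) and (5), we put $b_g+k-1$ in $M_0$;
\item for type (2) we put $b_g+k-1$ in $N$, and for type (3) we put it in $M_1$;
\item for type (4), we put $-b_g+k$ in $M_0$;
\item for type (6), we put $b_g+k-1$ and $b_g+l-1$ in $M_0$.
\end{itemize}
Under the hypotheses of (ii), formulas \eqref{coef} and \eqref{coef2} show that $\rho,\rho'$ satisfy every condition on the list. In particular, $\rho_1=\rho_1'$ and $|\rho_1|=1$. All six types are preserved when both tuples are divided by the same unimodular number, so $\tau=\rho/\rho_1$ and $\tau'=\rho'/\rho'_1$ satisfy the list as well. Thus (ii) holds, with $s(R)$ defined as the vector $s$ computed from $\rho/\rho_1$.

For (iii), take $\sigma_0=\sigma_0^+=\varepsilon$, $\sigma_j=1+\varepsilon s(j)$, $\sigma_j^+=1+\varepsilon s'(j)$ and $\omega=e^{2\pi\ii/3}$. Give the other coordinates of $\tau$ their intended values. Only positive numbers are ever added, so all coordinates are steady. Define $R_{s,s'}$ by $c_0=1$ and $\rho=\tau$. Define $P_{s,s'}$ at positive exponents by taking $(f_0,f_1,f_2)$ to be
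\[
(-\tau_j,1,0)\ \text{ for types (1)--(4)},\qquad(-\tau_j\tau_{j+1},0,1)\ \text{ for type (5)},\qquad(1,1,1)\ \text{ for type (6)},
\]
and at negative exponents by $P_{s,s'}=\widetilde P_{s,s'}$. By \eqref{coef} and \eqref{coef2}, all the coefficients indexed by $M_0$ and $M_1$ vanish, except the one belonging to the final condition. That one equals $\pm c_{k-1}(\Psi_1-\Psi_2)$. Each coefficient on $N$ is $c_{k-1}$ times a nonzero constant.
\end{proof}

\subsection{The Window}

Let $b\coloneqq10\max B$, $W_0\coloneqq(A+B)\setminus(M_0\cup N)$ and $W_1\coloneqq(A+B)\setminus M_1$. Define subsets of $\Z^2$ by
\[
T\coloneqq\big((B\cup\{0,\pm b\})\times\{0\}\big)\cup\{(0,\pm1)\}
\]
and
\begin{align*}
\Gamma_0&\coloneqq(A\times\{-1\})\cup(W_0\times\{-2\}),& S_0&\coloneqq(\Gamma_0+T)\setminus(M_0\times\{-1\}),\\
\Gamma_1&\coloneqq(A\times\{1\})\cup(W_1\times\{2\}),& S_1&\coloneqq(\Gamma_1+T)\setminus(M_1\times\{1\}),\\
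\Gamma_2&\coloneqq\{(0,5)\},& S_2&\coloneqq\Gamma_2+T.
\end{align*}
We call the second coordinate of a point its \emph{level}. The sets $S_0$, $S_1$ and $S_2$ lie in the levels from $-3$ to $0$, from $0$ to $3$, and from $4$ to $6$, respectively. At level $0$, both $S_0$ and $S_1$ equal $A\times\{0\}$. Put $\Gamma\coloneqq\Gamma_0\cup\Gamma_1\cup\Gamma_2$ and $\Omega\coloneqq S_0\cup S_1\cup S_2$. By Lemma~\ref{arith}(i) and the size of $b$, we have $\Gamma_j\subset S_j$, and
\begin{equation}\label{apart}
\text{no two points of $\Gamma$ differ by a nonzero element of $T$.}
\end{equation}

We regard these sets as subsets of $\Z$ through the map $(n_1,n_2)\mapsto10n_1+n_2$, which is injective on any ten consecutive levels. For Laurent polynomials in two variables $(u,t)$, this is the substitution $u=z^{10}$, $t=z$. Property \eqref{apart} persists in $\Z$, since $\Gamma+T$ lies in the levels from $-3$ to $6$.

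Let $h\coloneqq10b$, and define
\[
I_k\coloneqq\Z\cap[kh-h/2,\,kh+h/2),\qquad I\coloneqq I_{-5}\cup\dots\cup I_5,\qquad a\coloneqq11h .
\]
Then $\Gamma+(T\setminus\{\pm h\})\subset I_0$, and the rest of $\Omega$ consists of the sets $\Gamma\pm h\subset I_{\pm1}$. We call $\ell a+I$ the $\ell$-th \emph{block}. The blocks partition $\Z$. Finally, put $S_3\coloneqq I$ and
\[
(o_0,o_1,o_2,o_3)\coloneqq(0,2,18,7),\qquad S\coloneqq\bigcup_{j=0}^3(o_ja+S_j).
\]
The set $S$ lies in an interval of length $19a$.

Our window will be a multiple of $\lambda\mathbf 1_S$, where $\lambda$ is a positive, rational, $a$-periodic sequence chosen below. The spectrogram of $\x$ with window $\lambda\mathbf 1_S$ equals that of $\lambda\x$ with window $\mathbf 1_S$. We may therefore work with $\mathbf 1_S$ until $\lambda$ is chosen.

\subsection{The Ambiguous Pairs}

\begin{proof}[Proof of Theorem \ref{univ}(a)]
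Fix $\ell$. For $0\le j\le3$, let
\[
F_j(z)\coloneqq\sum_{n\in S_j}\x((\ell+o_j)a+n)z^n,\qquad F\coloneqq\sum_{j=0}^3z^{o_ja}F_j,
\]
and define $G_j$ and $G$ in the same way from $\y$. The trigonometric polynomials $|F|^2$ and $|G|^2$ have degree less than $\delta$ and agree at $2\delta-1$ points. Hence $F\widetilde F=G\widetilde G$.

The exponents of $F_j\widetilde F_k$ lie in $(-a,a)$. The twelve differences $o_j-o_k$ with $j\ne k$ are $\pm2$, $\pm5$, $\pm7$, $\pm11$, $\pm16$ and $\pm18$. They are at distance at least $2$ from each other and from $0$. Therefore $F_j\widetilde F_k=G_j\widetilde G_k$ whenever $j\ne k$. In other words, the rational functions $U_j=G_j/F_j$ satisfy $U_j\widetilde U_k=1$ for $j\neq k$. As there are more than two indices, all $U_j$ equal a single function $U^{(\ell)}$, which has modulus one on the unit circle.

Suppose that some $U^{(\ell)}$ is a constant $\xi$. Since $S_3=I$, we have $\y=\xi\x$ on the whole of block $\ell+7$. Each of the shifts $\ell+7$, $\ell+5$ and $\ell-11$ has one of its four pieces in this block, so its ratio is also $\xi$. Because $5+7-11=1$ and $5+5-11=-1$, this spreads to all shifts, and $\y=\xi\x$. This contradicts $\x\not\sim\y$. Hence no $U^{(\ell)}$ is constant.

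The identities $F_2\widetilde F_2=G_2\widetilde G_2$ and $G_jF_2=F_jG_2$, for $j=0,1$, each involve at most six consecutive levels. They therefore hold in the unique factorization domain $\CC[u^{\pm1},t^{\pm1}]$. Write
\[
\QQ\coloneqq t^{-5}F_2=\phi_+t+Q_*(u)+\phi_-t^{-1},
\]
where $\phi_\pm\ne0$ and $Q_*$ has support $B\cup\{0,\pm b\}$. This polynomial is irreducible. Indeed, a factor occupying one level divides $\phi_+$, and so is a unit. If there were two factors occupying two levels each, all four of their coefficients would be monomials in $u$, and $Q_*$ would have at most two terms.

The same argument applies to $t^{-5}G_2$, which is thus a monomial multiple of $\QQ$ or of $\widetilde\QQ$. All three have support $T$, so the monomial is a constant. Since $U^{(\ell)}$ is not constant, $t^{-5}G_2=\xi\widetilde\QQ$ for some $\xi\ne0$, and $\widetilde\QQ$ is coprime to $\QQ$. Consequently there are Laurent polynomials $X_0,X_1$ with
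\[
F_j=\QQ X_j\quad\text{and}\quad G_j=\xi\widetilde\QQ X_j\qquad(j=0,1).
\]

Let $R_\ell(u)\coloneqq\sum_{j\in A}\x(\ell a+10j)u^j$. The polynomial $F_0$ lies in the levels from $-3$ to $0$. Its level $0$ is $R_\ell$, and its level $-3$ is supported in $W_0$. Therefore
\[
\phi_+X_0=t^{-1}R_\ell(u)+t^{-2}V(u)
\]
with $V$ supported in $W_0$. Let $Q$ be the part of $Q_*$ supported on $B$. The terms of $Q_*$ at $0$ and $\pm b$ contribute nothing to the coefficients of $R_\ell Q_*$ on $A+B$. Thus, on $M_0\cup N$, the coefficients of $F_0$ and $G_0$ at level $-1$ are those of $R_\ell Q/\phi_+$ and $\xi R_\ell\widetilde Q/\phi_+$.

Now $S_0$ omits $M_0\times\{-1\}$ and contains $N\times\{-1\}$. It follows that $R_\ell Q$ and $R_\ell\widetilde Q$ vanish on $M_0$, and that $N$ lies in the support of $R_\ell Q$. The same reasoning for $F_1$, whose level $0$ is $R_{\ell+2}$, shows that $R_{\ell+2}Q$ vanishes on $M_1$. By Lemma~\ref{arith}(ii), the sequence $s_\ell\coloneqq s(R_\ell)$ has the required properties.
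\end{proof}

\begin{proof}[Proof of Theorem \ref{univ}(b)]
Shrinking $[p,q]$ if necessary, we may assume that $p$ and $q$ are rational. Define
\[
\PP_\ell\coloneqq t+t^{-1}+u^b+u^{-b}+P_{s_\ell,s_{\ell+2}}(u).
\]
It is real on the torus, and $\PP_\ell\pm\ii$ has support $T$. We construct $\x$ and $\y$ by the same rule on every block. Fix $\ell$, and write
\[
\x(\ell a+n)=\alpha(n)+\ii\beta(n),\qquad\y(\ell a+n)=\alpha(n)-\ii\beta(n)\qquad(n\in I),
\]
where $\alpha$ and $\beta$ are complex. Our aim is to find $X_0,\dots,X_3$ such that
\begin{equation}\label{goal}
\sum_{n\in S_j}\beta(n)z^n=X_j\quad\text{and}\quad\sum_{n\in S_j}\alpha(n)z^n=\PP_{\ell-o_j}X_j-\mathcal E_j ,
\end{equation}
where $\mathcal E_1=\mathcal E_2=\mathcal E_3=0$, and $\mathcal E_0$ has at most $|M_0|$ coefficients, each of size $O_\varepsilon(|\Phi(s_\ell,s_{\ell+2})|)$.

\emph{Step 1: the set $\Omega$.} Let $R=R_{s_\ell,s_{\ell+2}}$. Let $V_0(u)$ and $V_1(u)$ be supported on $W_0$ and $W_1$, with coefficients which are free parameters. Put
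\[
X_0=t^{-1}R+t^{-2}V_0,\qquad X_1=tR+t^2V_1,\qquad X_2=t^5 .
\]
For $j\le2$, define $\beta$ and $\alpha$ on $S_j$ to be the coefficients of $X_j$ and of $\PP_{\ell-o_j}X_j$. On $S_0\cap S_1$, both definitions give $\beta=0$ and give for $\alpha$ the coefficients of $R$. The omitted coefficients are those of $RP_{s_\ell,s_{\ell+2}}$ on $M_0$ and of $RP_{s_{\ell-2},s_\ell}$ on $M_1$. Hence \eqref{goal} holds for $j\le2$ by Lemma~\ref{arith}(iii). Note that $\beta=0$ on $\Omega\setminus\Gamma$, and that $\alpha=0$ on $\Gamma$ by \eqref{apart}.

\emph{Step 2: the rest of the block.} Let $\pi_k$ be the coefficients of $\PP_{\ell-7}$ as a polynomial in $z$, and extend $\alpha,\beta$ by zero outside $I$. For $j=3$, condition \eqref{goal} says that
\begin{equation}\label{rec}
\alpha(n)=\beta(n+h)+\beta(n-h)+\sum_{k\in T\setminus\{0,\pm h\}}\pi_k\beta(n-k)\qquad(n\in\Z).
\end{equation}
Every $k$ in this sum has $|k|<h$. Set $\beta=0$ on $(I_{-1}\cup I_0)\setminus\Gamma$, and let the values of $\alpha$ on $(I_{-1}\cup I_0\cup I_1)\setminus\Omega$ be free parameters. Solve \eqref{rec} for $\beta(n+h)$ as $n$ increases through $I_0\cup I_1$. Then solve it for $\beta(n-h)$ as $n$ decreases through $I_{-1}$. This defines $\beta$ on $I_{-2}\cup\dots\cup I_2$.

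The only possible conflict with Step 1 is on $\Gamma+h$, where we need $\beta=0$. For $n\in\Gamma$, we have $\alpha(n)=\beta(n-h)=0$, and each point $n-k$ in the sum lies in $I_0\setminus\Gamma$ by \eqref{apart}. So \eqref{rec} does give $\beta(n+h)=0$.

Finally, let the values of $\beta$ on $I_{\pm3}$ and $I_{\pm4}$ be free parameters, let $\beta=0$ on $I_{\pm5}$, and use \eqref{rec} to define $\alpha$ on the rest of $I$. Outside $I$, both sides of \eqref{rec} are zero. Thus \eqref{goal} holds for $j=3$.

\emph{Step 3: the magnitudes.} Each entry $\alpha(n)\pm\ii\beta(n)$ is an affine function of the free parameters. Its coefficients depend continuously on $s_{\ell-18},\dots,s_{\ell+2}$. List the parameters in four consecutive groups: the coefficients of $V_0$ and $V_1$, the free values of $\alpha$ on $I_0$, those on $I_{\pm1}$, and the free values of $\beta$. By the \emph{leading coefficient} of an entry we mean the coefficient of the last parameter occurring in it, or the entry itself if no parameter occurs. We claim that this coefficient is steady, and that its modulus is the same for both signs. There are three cases.
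\begin{itemize}
\item Let $n\in S_j$ with $j\le2$. Any parameter which occurs is multiplied by a coefficient of $\PP_{\ell-o_j}\pm\ii$. An entry with no parameter is such a coefficient, or a coefficient of $R$ times $1$ or $\pm\ii$, or a coefficient of $RP_{s_\ell,s_{\ell+2}}$ on $N$.
\item Let $n\in(I_{-1}\cup I_0\cup I_1)\setminus\Omega$. Then $\beta(n)=0$ unless $n\in I_1$, where it involves only the first two groups. The last parameter is thus $\alpha(n)$, with coefficient $1$.
\item For every other $n\in I$, one of $\beta(n\pm h)$ is free. Each free value of $\beta$ which occurs is multiplied by a coefficient of $\PP_{\ell-7}\pm\ii$.
\end{itemize}
This proves the claim.

On every block, give the $k$-th parameter the value $\Lambda^k$. The entries at position $n$ then have modulus $\Lambda^{k(n)}(\mu_n+O_\varepsilon(1/\Lambda))$, where $k(n)$ depends only on $n$, and $\mu_n$ is positive and steady. Choose a small rational $\varepsilon$, and then a large integer $\Lambda$. For each $n$, all possible moduli now lie in an interval whose endpoints have ratio less than $q/p$. Hence there are positive rationals $\lambda(n)$, $n\in I$, which we extend periodically, such that $\x/\lambda$ and $\y/\lambda$ belong to $\Cpq$ for every choice of $L$ and $(s_\ell)$.

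All the functions used above are rational with algebraic coefficients. The requirement on $(\varepsilon,\Lambda,\lambda)$ is therefore a first order statement about finitely many real variables, and is decidable \cite{Tarski}. So suitable values can be found by exhaustive search. Let $\w$ be $\lambda\mathbf 1_S$ multiplied by a common denominator.

\emph{Step 4: the measurements.} Let $F$ and $G$ be the polynomials from part (a) for the shift $\ell$. Their $j$-th pieces lie in block $\ell+o_j$. By \eqref{goal}, there are $X$ and $\mathcal E$ with
\[
F=(\PP_\ell+\ii)X-\mathcal E,\qquad G=(\PP_\ell-\ii)X-\mathcal E,
\]
and $|\mathcal E|\le C|\Phi(s_\ell,s_{\ell+2})|$ on the unit circle. Since $\PP_\ell$ is real there, $\big||F|-|G|\big|\le2|\mathcal E|$. So, for the window $\w$,
\[
\|Z(\x/\lambda)-Z(\y/\lambda)\|_2\le C\sqrt L\,\max_\ell|\Phi(s_\ell,s_{\ell+2})| .
\]
In each block, the pair $(\x,\y)$ equals $(\ii,-\ii)$ at position $5$ and $(1,1)$ at position $6$. Since $|1+\xi|^2+|1-\xi|^2=4$ for $|\xi|=1$, we get $D_2(\x/\lambda,\y/\lambda)\ge c\sqrt L$. The pair $\x/\lambda,\y/\lambda$ therefore satisfies (b).
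\end{proof}

\subsection{Turing Machines}

Let $\mathsf T$ have alphabet $\{0,\dots,k-1\}$, with blank symbol $0$. The maps $\psi_\gamma(v)\coloneqq(v+2\gamma)/(2k)$, one for each symbol $\gamma$, send $[0,1]$ onto disjoint subintervals. Each $v\in[0,1]$ names a half tape, as follows. If $v=\psi_\gamma(v')$ with $v'\in[0,1]$, then $v$ names the symbol $\gamma$ followed by the half tape named by $v'$. Otherwise it names the blank half tape. In particular, $0$ names the blank half tape, and any half tape $\gamma_1\gamma_2\cdots$ is named by $\sum_j2\gamma_j(2k)^{-j}$.

We use points $s=(e,\gamma,l,r,\hat l,\hat r,\zeta,\eta)$. Here $e$ is the state and $\gamma$ is the scanned symbol, both stored as rational codes in $[0,1]$. The numbers $l$ and $r$ name the two half tapes, and $\zeta\in\CC$ counts as two real coordinates. Let $\theta\coloneqq(3+4\ii)/5$, which is unimodular but not a root of unity. We call $(s,s')$ a \emph{step} if the following conditions hold.
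\begin{itemize}
\item $l(1-l)=\hat l^2$ and $r(1-r)=\hat r^2$, and likewise for $s'$. This keeps $l,r,l',r'$ in $[0,1]$.
\item $|\zeta|^2=1$ and $\zeta'=\theta\zeta$.
\item $\mathsf T$ has an instruction for $(e,\gamma)$, which writes some symbol $\gamma^*$ and enters the state $e'$, and $\gamma'$ is a symbol. If the head moves right, then $l'=\psi_{\gamma^*}(l)$ and $r=\psi_{\gamma'}(r')$. If it moves left, the roles of $l$ and $r$ are exchanged.
\end{itemize}
A chain of steps names a run of $\mathsf T$, and every run is named by a chain of steps in $[-1,1]^m$. A conjunction of real equations is expressed by a sum of squares, and a disjunction by a product. Hence each relation used below is the zero set of a computable polynomial with rational coefficients.

For an $L$-periodic sequence, the pairs $(s_\ell,s_{\ell+2})$ form one closed chain of length $L$ if $L$ is odd, and two closed chains of length $L/2$ if $L$ is even. These chains may be prescribed freely.

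\begin{proof}[Proof of Theorem \ref{uniq}]
We may assume that $\mathsf T$ stops precisely when it enters a single halting state. Let $\Phi(s,s')=0$ express that $(s,s')$ is a step, a wait or a restart. In a \emph{wait}, $e$ and $e'$ are the halting state, $|\zeta|^2=1$ and $\zeta'=\theta\zeta$. In a \emph{restart}, $e$ is the halting state, $e'$ is the initial state, $\gamma'$ is blank and $l'=r'=0$. Take the design given by Theorem~\ref{univ}.

Since $\theta$ is not a root of unity, every closed chain of solutions contains a restart. After it, the chain follows the run of $\mathsf T$ on the blank tape, and must return to the halting state. So if $\mathsf T$ does not halt there is no closed chain, and Theorem~\ref{univ}(a) gives (i). If $\mathsf T$ halts, then inserting waits produces closed chains in $[-1,1]^m$ of every sufficiently large length, and Theorem~\ref{univ}(b) gives (ii).
\end{proof}

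\begin{proof}[Proof of Theorem \ref{gap}]
Let $\Phi_1(s,s')=0$ express that $(s,s')$ is a step and $\eta'=\eta^2$. Apply Theorem~\ref{univ} to
\[
\Phi\coloneqq\Phi_1\cdot\big(\eta^2+(\eta'-\tfrac12)^2\big).
\]
Call a zero of the second factor a \emph{reset}. After a reset, $\eta$ stays positive forever, so a chain of solutions contains at most one reset. A periodic chain would therefore consist of steps alone, which is impossible because $\theta$ is not a root of unity. By Theorem~\ref{univ}(a), $Z$ is injective on the nonvanishing vectors for every $d$.

Similarly, every chain of solutions indexed by $\Z$ ends in an infinite run of $\mathsf T$. If $\mathsf T$ is mortal, there is no such chain. Then $Z$ is injective on all nonvanishing sequences, and Theorem~\ref{stab} gives (i).

Now suppose that $\mathsf T$ has an infinite run. Let $L'=L$ if $L$ is odd, and $L'=L/2$ otherwise. Take the first $L'$ points of a chain of steps naming this run, with $\eta=2^{-2^j}$ at time $j=0,\dots,L'-1$, and join the last point to the first. Then $\Phi=0$ at every link but the last, where $|\Phi|\le C\,2^{-2^{L'}}$. Since $L'\ge d/(2a)$, Theorem~\ref{univ}(b) gives (ii).
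\end{proof}

\section{Examples: Exponential Windows and Two-Dimensional Probes}

\subsection{Exponential Windows}

Up to normalization, the windowed Fourier masks of \cite{IVW,IMP} give the spectrogram with $\w(n)=\mu^n$ for $1\le n\le\delta$, where $0<\mu<1$. Both Theorem~\ref{stab} and the common factor ambiguity can be seen in this family.

\begin{corollary}
Let $\w$ be this window, and let $1\le a<\delta$. If $a=1$, then $\kappa_Z(d)$ has order $d$ and $\kappa_Y(d)$ has order $d^{3/2}$. If $a\ge2$, $\delta\not\equiv\pm1\pmod a$, and $q/p$ is sufficiently large, then $Z$ is not injective on $\Cpq$ for any $d$.
\end{corollary}

\begin{proof}
Let $a=1$, and let $\x,\y\in\mathcal N$ have the same spectrogram. For $k=0,1$, put $H_k(n)\coloneqq\x(n)\overline{\x(n+k)}-\y(n)\overline{\y(n+k)}$. Comparing autocorrelations gives $\sum_{n=1}^{\delta-k}\mu^{2n}H_k(n+\ell)=0$ for all $\ell$. Subtracting $\mu^2$ times the equation for $\ell+1$ shows that $H_k(n)=\mu^{2(\delta-k)}H_k(n+\delta-k)$ for all $n$. As $H_k$ grows at most quadratically, it vanishes. Thus $\x\sim\y$, and Theorem~\ref{stab} applies.

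In the second case, cut $\Z$ at both ends of every shifted window. Each resulting interval has some length $j\ge2$. If it begins at $n_0$, define $\x$ on it by
\[
\sum_{n=0}^{j-1}\mu^n\x(n_0+n)z^n=(1+2z)(1+z+\dots+z^{j-2}),
\]
and define $\y$ with $2+z$ in place of $1+2z$. These are distinct, positive, $a$-periodic signals, so after a common scaling they lie in $\Cpq$ if $q/p$ is large. Each shifted window is a union of intervals, and $|1+2z|=|2+z|$ on the unit circle. Hence $Z(\x)=Z(\y)$.
\end{proof}

\subsection{Two-Dimensional Probes}

\begin{corollary}
Theorems \ref{uniq}, \ref{gap} and \ref{univ} also hold for $d\times d$ images. Here the design is a single nonnegative integer window supported in a square of side $\delta=19a$, shifted along $a\Z^2$ and sampled at $(2\delta-1)^2$ equally spaced frequencies.
\end{corollary}

\begin{proof}
Write the pixels as $(n,n')$, and use a multiple of the window which equals $\lambda(n)$ on
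\[
(S\times\{0\})\cup\big((7a+I)\times\{1,\dots,a\}\big).
\]
In the proof of Theorem~\ref{univ}(a), only $F_3$ and $G_3$ acquire a second variable. The four ratios $G_j/F_j$ still coincide, so they depend on the first variable alone. Hence the restrictions of $\x$ and $\y$ to any line $n'=ka$ have equal one-dimensional spectrograms.

If these restrictions were equivalent for every $k$, we would have $\y=\xi_k\x$ on each strip $ka\le n'\le(k+1)a$. Consecutive strips overlap, so this would give $\x\sim\y$. Thus the one-dimensional result applies to some line, which proves (a).

For (b), extend the signals already constructed so that they do not depend on $n'$. Step 4 is unchanged, except that $\sqrt L$ becomes $L$ in both estimates. The other two theorems follow as before, using Theorem~\ref{stab} with $\nu=2$.
\end{proof}

\section{Discussion and Future Work}

Our results are compatible with certifying good designs one at a time. For rational data and a given $R$, inequality \eqref{contract} is a decidable statement about finitely many real numbers, and it implies $\kappa_Z(d)\le Cd$ for all $d$. A search for $R$ terminates whenever $Z$ is injective on $\mathcal N$. Theorem~\ref{gap} shows that no procedure can also be guaranteed to terminate, with the correct answer, on the unstable designs. Our compactness argument gives no formula for $R$, and explicit bounds for natural families of windows would be valuable.

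The windows in Theorem~\ref{univ} are long and have carefully placed gaps, so the theorem says nothing about a typical probe. We do not know whether the problems remain undecidable for windows without interior zeros, for $a=1$, or for pure phase objects, where $p=q$. It would also be interesting to determine exactly which rates of growth $\kappa_Z(d)$ can have.

\end{document}
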